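\documentclass{llncs}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amssymb,amsmath}
\usepackage{hyperref}

\DeclareMathOperator{\supp}{supp}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\bhv}{\mathbb{T}_N}
\newcommand{\ort}{\mathbb{S}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}^1}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Sample Stickiness without Nondegeneracy in BHV Tree Spaces and Finite-Dimensional Hadamard Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Sample Stickiness without Nondegeneracy}
\institute{}
\maketitle

\begin{abstract}
Sample Fr\'echet means in Billera-Holmes-Vogtmann (BHV) tree spaces can remain in a lower-dimensional stratum from some sample size on. Lammers, Tran Van, Nye and Huckemann characterized this sample stickiness under a nondegeneracy assumption. We characterize it for every distribution with a first moment: it is equivalent to Wasserstein stickiness and to perturbation stickiness \emph{within the support}, and to one inequality for the directional derivatives of the Fr\'echet function. This holds for all BHV strata, for all points of all separable Hadamard spaces of finite dimension, and for all stationary ergodic samples. It fails in a compact Hadamard space of infinite dimension. In BHV spaces, the criterion asks for positive degrees of stickiness in exactly those directions whose splits occur with positive probability.
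\end{abstract}

\section{Introduction}

Billera, Holmes and Vogtmann \cite{bhv} made the phylogenetic trees on a fixed set of species into a metric space, so that samples of trees can be averaged. Their BHV spaces are Hadamard spaces, that is, complete CAT(0) spaces. For a separable Hadamard space $(M,d)$ and a closed set $A\subset M$, let $\cP(A)$ be the set of Borel probability distributions on $A$ with finite first moment. Every $\PP\in\cP(M)$ has a \emph{Fr\'echet mean} $b(\PP)$, the unique minimizer of the \emph{Fr\'echet function}
\[
F_\PP(x)=\frac12\int_M\big(d^2(x,z)-d^2(x_0,z)\big)\diff\PP(z),
\]
where the choice of $x_0\in M$ is immaterial \cite{sturm}. On singular spaces, the means of all sufficiently large samples may lie in a set of lower dimension \cite{openbook,kale,barden}. This is \emph{sample stickiness}.

For planar cones, it was identified in \cite{kale} with stability of the mean under small contaminations, and with stability in the Wasserstein distance
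\[
W_1(\PP,\QQ)=\inf\{\EE\, d(X,X'):X\sim\PP,\ X'\sim\QQ\}.
\]
Lammers, Tran Van, Nye and Huckemann \cite[Theorem 4]{types} treated BHV strata. They showed that both kinds of stability are equivalent to positivity of all derivatives of $F_\PP$ perpendicular to the stratum, the \emph{degrees of stickiness}. Sample stickiness enters their equivalence only in conjunction with a nondegeneracy assumption, restated below as Assumption~1. The same assumption, called the pull condition, appears in the subsequent study \cite{flavors} of stickiness at a point of a CAT($\kappa$) space. That paper also introduces stickiness within the distributions on a set $A$. It shows that Wasserstein stickiness within $A$ implies sample stickiness, and that sample stickiness does not imply unrestricted Wasserstein stickiness \cite[Theorem 2.12, Example 2.15]{flavors}. Later work develops tests based on the degrees \cite{statistics} and, for open books and BHV strata of codimension one with positive degrees, the asymptotics of the sticking time \cite{jaffe}. To our knowledge, a necessary and sufficient condition for sample stickiness on general BHV strata has been missing.

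In this paper, we give such a condition and remove the nondegeneracy assumption. Theorem~\ref{thm:main} shows that sample stickiness is equivalent to either kind of stability within the support of $\PP$. Besides BHV strata, it covers every point of every separable Hadamard space of finite dimension, with no assumption of local compactness, extendable geodesics or polyhedral structure. Independence may be replaced by ergodicity. For independent samples with a second moment, the probability that the mean lies in the stratum either tends to $1$ or is asymptotically at most $1/2$. Theorem~\ref{thm:faces} carries the unrestricted equivalence of \cite{types} over to faces of CAT(0) polyhedral complexes; there, its sampling part still needs a nondegeneracy assumption, and a second moment. Theorem~\ref{thm:bhv} expresses our criterion in terms of splits.

\section{The BHV Tree Space and Its Subspaces}

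For rooted trees with $N\ge3$ leaves, we record a \emph{split} by its side $e\subset\{1,\dots,N\}$ away from the root, so that $2\le|e|\le N-1$. Two splits are \emph{compatible} if they are nested or disjoint. A tree is a vector $x=(x_e)$ of nonnegative lengths for which $E(x)=\{e:x_e>0\}$ is pairwise compatible. We identify a split with the corresponding unit vector. The space $\bhv$ of all trees carries the length metric $d$ induced by the Euclidean norm $\|\cdot\|$. It is a Hadamard space and a Euclidean cone, whose apex is the star tree $0$ \cite{bhv}.

\begin{definition}
For a set $\tau$ of pairwise compatible splits, $\ort_\tau=\{x:E(x)=\tau\}$ is a \emph{BHV stratum}. Its set $\cN$ of \emph{normal splits} consists of the splits outside $\tau$ that are compatible with all of $\tau$. For any set $V$ of splits, put $\TT_V=\{x:E(x)\subset V\}$, and let $z_V$ be the tree $z$ with all splits outside $V$ deleted.
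\end{definition}

The following facts are known, see \cite{barden,statistics}. We include the short proof.

\begin{lemma}\label{lem:bhv}
\begin{enumerate}
\item $\TT_V$ is closed and convex, and $z\mapsto z_V$ is the metric projection onto it.
\item $\TT_{\tau\cup\cN}=[0,\infty)^\tau\times\TT_\cN$ is a neighborhood of $\ort_\tau$.
\item If $\gamma:[0,1]\to\bhv$ is the geodesic from $x\in\ort_\tau$ to $z$, then $\gamma(t)_\cN=t\,z_\cN$.
\end{enumerate}
\end{lemma}

\begin{proof}
The retraction $z\mapsto z_V$ does not increase lengths, so $\TT_V$ is convex. For $w\in\TT_V$ we have $d(z,w)\ge\|z-w\|\ge\|z-z_V\|=d(z,z_V)$. This proves 1. If $V$ and $V'$ are disjoint and each split of $V$ is compatible with each split of $V'$, then $\TT_{V\cup V'}$ is the metric product $\TT_V\times\TT_{V'}$. Since trees near $x\in\ort_\tau$ contain $\tau$, we obtain 2.

For 3, note that $\gamma$ stays in $\TT_V$ with $V=\tau\cup E(z)$. A normal split $e\notin E(z)$ therefore has length zero along $\gamma$. If $e\in E(z)$ is normal, then $\TT_V=[0,\infty)\times\TT_{V\setminus\{e\}}$, so its length is affine along $\gamma$.\qed
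\end{proof}

\section{Properties of Hadamard Spaces}

We use \cite{bridson,sturm} for background. In a Hadamard space, $t\mapsto d(\gamma(t),\gamma'(t))$ is convex for any two geodesics, and $t\mapsto F_\PP(\gamma(t))-t^2/2$ is convex if $\gamma$ has unit speed. We write $B_r(x)$ for open balls, and $\Sigma_xZ$ for the \emph{completed} space of directions of a CAT($\kappa$) space $Z$ at $x$. The latter is a CAT(1) space \cite[II.3.19]{bridson}. Following \cite{kleiner}, $\dim Z$ is the supremum of the topological dimensions of the compact subsets of $Z$, with $\dim\emptyset=-1$. We need three published results.

\begin{theorem}[Theorem 2.1.12 in \cite{bacak}]\label{thm:proj}
If $p$ is the metric projection of $z$ onto a closed convex subset of a Hadamard space, then $d^2(z,y)\ge d^2(z,p)+d^2(p,y)$ for every $y$ in that subset.
\end{theorem}

\begin{theorem}[Theorem 6.3 in \cite{sturm}]\label{thm:contr}
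On a separable Hadamard space $M$, the map $b:(\cP(M),W_1)\to M$ is $1$-Lipschitz.
\end{theorem}

Fix a nonprincipal ultrafilter $\omega$ on $\mathbb N$. The \emph{ultrapower} $Z^\omega$ of a bounded metric space $Z$ consists of all sequences in $Z$ with the distance $\lim_\omega d(x_j,y_j)$, sequences at distance zero being identified. It is complete and contains $Z$ as the constant sequences.

\begin{theorem}[\cite{kleiner} and Lemma 11.1 in \cite{lytchak}; see Section 2.1 in \cite{caprace}]\label{thm:dim}
Let $Z$ be a complete CAT($\kappa$) space with $\dim Z\le D<\infty$. Then $\dim\Sigma_xZ\le D-1$ for all $x\in Z$. If $Z$ is bounded, then $Z^\omega$ is a CAT($\kappa$) space with $\dim Z^\omega\le D$.
\end{theorem}

\section{The Space of Directions and Its Reduction}

By a \emph{cone} $C$ we mean the Euclidean cone over a complete CAT(1) space $L$ of diameter at most $\pi$. It is a Hadamard space \cite[II.3.14]{bridson}, and we identify its \emph{link} $L$ with the unit sphere around the apex $0$. The empty link gives $C=\{0\}$. Put $|w|=d(0,w)$ and
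\[
\ip wy=\tfrac12\big(|w|^2+|y|^2-d^2(w,y)\big)=|w|\,|y|\cos\angle(w,y).
\]
Since $\ip wy=|y|\lim_{t\to\infty}(t|y|-d(w,ty))$, the function $\ip\cdot y$ is concave and $|y|$-Lipschitz. It is also positively homogeneous.

The tangent cone $T_xM$ of a Hadamard space is the cone over $\Sigma_xM$. The map $\log_x:M\to T_xM$ sends $z$ to the vector of length $d(x,z)$ pointing towards $z$. It is $1$-Lipschitz by angle comparison. For the geodesic $\gamma:[0,1]\to M$ from $x$ to $y$, the first variation formula \cite[II.3.6]{bridson} reads
\begin{equation}\label{eq:first}
\frac{\mathrm d}{\mathrm dt}\Big|_{t=0+}\tfrac12d^2(\gamma(t),z)=-\ip{\log_xy}{\log_xz}.
\end{equation}
By dominated convergence, it can be integrated against any $\QQ\in\cP(M)$.

From now on, $M$ is a separable Hadamard space.

\begin{definition}\label{def:stratum}
A Borel set $\ort\subset M$ is a \emph{stratum at $\mu\in\ort$} if there are $r>0$, $k\ge0$, a Hadamard space $H$ and $o\in H$ such that $B_r(\mu)$ can be identified isometrically with the ball $B_r((0,o))\subset\RR^k\times H$, with $\mu=(0,o)$ and with $\ort\cap B_r(\mu)$ being the part of this ball in $\RR^k\times\{o\}$.

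Put $\Sigma^\perp=\Sigma_oH$. For $x\in\ort\cap B_r(\mu)$ we have $T_xM=\RR^k\times T_oH$, and we write
\[
\log_xz=(U_x(z),Y_x(z)),\qquad U=U_\mu,\quad Y=Y_\mu .
\]
The stratum has \emph{constant pull} if $r$ can be, and then is, chosen so that $Y_x=Y$ for all these $x$.
\end{definition}

Every singleton $\{\mu\}$ is a stratum of constant pull, with $k=0$, $\Sigma^\perp=\Sigma_\mu M$ and $Y=\log_\mu$. By Lemma~\ref{lem:bhv}, so is every BHV stratum at each of its points, with
\[
H=T_oH=\TT_\cN,\qquad Y(z)=z_\cN;
\]
compare \cite[Corollary 1]{types}. Open faces of locally finite CAT(0) Euclidean polyhedral complexes are strata with compact $\Sigma^\perp$, but their pull need not be constant.

For $\QQ\in\cP(M)$, $w\in T_oH$ and $\sigma\in\Sigma^\perp$, put
\[
h_\QQ(w)=\int\ip wY\diff\QQ,\qquad \nabla_\sigma F_\QQ(\mu)=-h_\QQ(\sigma).
\]
By (\ref{eq:first}), the latter is the directional derivative of $F_\QQ$, extended continuously to the completed space of directions.

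\begin{lemma}\label{lem:crit}
Let $\ort$ be a stratum at $\mu$, let $\QQ\in\cP(M)$ have mean $b(\QQ)=(s,y)\in B_r(\mu)$, and put $x=(s,o)$. Then $b(\QQ)\in\ort$ if and only if $\int\ip w{Y_x}\diff\QQ\le0$ for all $w\in T_oH$.
\end{lemma}

\begin{proof}
By (\ref{eq:first}), the derivative of $F_\QQ$ at $x$ along the geodesic to $(s,y')$ is $-\int\ip{\log_oy'}{Y_x}\diff\QQ$. If $b(\QQ)=x$, this is nonnegative for all $y'$ near $o$, and the multiples of these $\log_oy'$ are dense in $T_oH$. For the converse take $y'=y$. Convexity gives $F_\QQ(b(\QQ))\ge F_\QQ(x)$, hence $b(\QQ)=x$.\qed
\end{proof}

The difficulty in the degenerate case comes from directions that are orthogonal to all the data. The next lemma removes one such direction. The map used is related to the folding maps of \cite{openbook} and the limit logarithms of \cite{barden,mmt}, which are iterated in \cite{mmt} on the way to central limit theorems.

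\begin{lemma}\label{lem:reduce}
Let $C$ be a cone with link $L$, let $v\in L$, and let $C'$ be the cone over $\Sigma_vL$. There is a $1$-Lipschitz map $\Psi:C\to C'$ with $\Psi(0)=0$ such that the positive multiples of its values are dense in $C'$ and the following holds. If $\ip vy=0$ and $\gamma:[0,1]\to C$ is the geodesic from $v$ to any $w\in C$, then
\begin{equation}\label{eq:reduce}
\ip wy\ \le\ \lim_{t\searrow0}\frac{\ip{\gamma(t)}y}{t}\ =\ \ip{\Psi w}{\Psi y}.
\end{equation}
\end{lemma}

\begin{proof}
We use the standard splitting $T_vC=\RR\times C'$, whose first factor is tangent to the ray through $v$. Let $\Psi$ be the second component of $\log_v$. The Lipschitz and density properties are inherited from $\log_v$. Applying (\ref{eq:first}) to $d^2(tv,w)=t^2-2t\ip vw+|w|^2$ at $t=1$ identifies the first component:
\[
\log_vw=(\ip vw-1,\Psi w).
\]
Thus $\log_v0=(-1,0)$, as this vector has length one, and $\log_vy=(-1,\Psi y)$. The function
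\[
g(t)=\ip{\gamma(t)}y=\tfrac12\big(d^2(\gamma(t),0)+|y|^2-d^2(\gamma(t),y)\big)
\]
is concave with $g(0)=0$, so $g(1)\le g'(0+)$. By (\ref{eq:first}),
\[
g'(0+)=-\ip{\log_vw}{(-1,0)}+\ip{\log_vw}{(-1,\Psi y)}=\ip{\Psi w}{\Psi y}.
\]
This is (\ref{eq:reduce}).\qed
\end{proof}

Iterating the lemma, much as in the facial reduction of convex programs \cite{borwein}, gives our main tool. For a closed set $A\subset M$ and any $1$-Lipschitz map $Y:A\to C$ into a cone, let
\[
\cK(Y)=\Big\{\QQ\in\cP(A):\int\ip wY\diff\QQ\le0\text{ for all }w\in C\Big\}.
\]

\begin{proposition}\label{prop:alt}
Suppose that the link $L$ of $C$ has finite dimension, and let $\PP\in\cK(Y)$. Then at least one of the following holds.
\begin{enumerate}
\item[(a)] There are a cone $C'$, a $1$-Lipschitz map $\Psi:C\to C'$ with $\Psi(0)=0$, and $c>0$ such that, for all $w\in C$, $z\in A$ and $u\in C'$,
\[
\ip w{Y(z)}\le\ip{\Psi w}{\Psi Y(z)},\qquad\int\ip u{\Psi Y}\diff\PP\le-c|u|.
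\]
\item[(b)] There is a $1$-Lipschitz function $f:A\to\RR$, not identically zero, with $\int f\diff\PP=0$ and $\int f\diff\QQ\le0$ for all $\QQ\in\cK(Y)$.
\end{enumerate}
\end{proposition}

\begin{proof}
We use induction on $\dim L$ and again write $h_\QQ(w)=\int\ip wY\diff\QQ$. If $L=\emptyset$, or if $\sup_Lh_\PP<0$, then (a) holds with the identity map. Otherwise there are $v_j\in L$ with $h_\PP(v_j)\to0$.

As $L$ need not be compact, we pass to the cone $\widehat C\supset C$ over $L^\omega$. For $\sigma=(\sigma_j)\in L^\omega$ and $\QQ\in\cP(A)$,
\[
h_\QQ(\sigma)=\lim\nolimits_\omega h_\QQ(\sigma_j).
\]
Indeed, this is clear for finitely supported $\QQ$. Such distributions are $W_1$-dense in $\cP(A)$ \cite[Theorem 6.18]{villani}, and both sides are $1$-Lipschitz in $\QQ$. Consequently $\cK(Y)$ does not change when $Y$ is regarded as a map into $\widehat C$, and $v=(v_j)\in L^\omega$ satisfies $h_\PP(v)=0$.

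If $f=\ip vY$ does not vanish identically on $A$, then (b) holds. Suppose that it does, and let $\Psi_1:\widehat C\to C_1$ be given by Lemma~\ref{lem:reduce} at $v$. Let $\QQ\in\cK(Y)$, and let $\gamma$ be the geodesic from $v$ to $w\in\widehat C$. Since $|\ip{\gamma(t)}Y|\le t\,d(v,w)|Y|$, dominated convergence and (\ref{eq:reduce}) give
\[
\int\ip{\Psi_1w}{\Psi_1Y}\diff\QQ=\lim_{t\searrow0}\frac{h_\QQ(\gamma(t))}t\le0.
\]
By homogeneity and density, $\cK(Y)\subset\cK(\Psi_1Y)$. In particular, $\PP\in\cK(\Psi_1Y)$.

By Theorem~\ref{thm:dim}, the link $\Sigma_vL^\omega$ of $C_1$ has smaller dimension than $L$, so the induction hypothesis applies to $\Psi_1Y$. If it yields (b), the same function works for $Y$ by the inclusion just shown. If it yields (a) with a map $\Psi_2$, then the inequality in (\ref{eq:reduce}) shows that (a) holds for $Y$ with $\Psi=\Psi_2\circ\Psi_1|_C$.\qed
\end{proof}

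\section{Equivalence of the Notions of Stickiness}

An \emph{ergodic sample} from $\PP\in\cP(M)$ is a stationary ergodic sequence $(X_i)_{i\ge1}$ with $X_1\sim\PP$. An i.i.d.\ sample is one example. The empirical measures $\PP_n=\frac1n\sum_{i=1}^n\delta_{X_i}$ satisfy
\begin{equation}\label{eq:lln}
W_1(\PP_n,\PP)\to0\quad\text{a.s.}
\end{equation}
Indeed, the ergodic theorem gives weak convergence and convergence of first moments, which together amount to (\ref{eq:lln}) by \cite[Theorem 6.9]{villani}. The sample \emph{sticks to $\ort$} if, almost surely, $b(\PP_n)\in\ort$ for all large $n$.

\begin{definition}[cf.\ \cite{types,flavors}]
Let $A\subset M$ be closed, $\PP\in\cP(A)$ and $b(\PP)\in\ort$. On $\ort$, the distribution $\PP$ is
\begin{description}
\item[Wasserstein sticky within $A$] if $b$ maps a $W_1$-neighborhood of $\PP$ in $\cP(A)$ into $\ort$;
\item[perturbation sticky within $A$] if, for each $\QQ\in\cP(A)$, the mean of $(1-t)\PP+t\QQ$ lies in $\ort$ for all sufficiently small $t>0$;
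\item[sample sticky] if an i.i.d.\ sample from $\PP$ sticks to $\ort$.
\end{description}
For $A=M$ we omit ``within $A$''.
\end{definition}

In \cite{types}, sample stickiness is exploited through the oscillation of a centered random walk. The following substitute for dependent samples is a coboundary argument of a kind familiar in ergodic theory; compare \cite{kesten}.

\begin{lemma}\label{lem:erg}
Let $(\xi_i)_{i\ge1}$ be a stationary ergodic sequence of integrable real random variables with mean zero. If, almost surely, $S_n=\xi_1+\dots+\xi_n\le0$ for all large $n$, then $\xi_1=0$ a.s.
\end{lemma}

\begin{proof}
Put $S_0=0$. The variables $m_j=\sup_{n\ge j}(S_n-S_j)$, $j\ge0$, are nonnegative, a.s.\ finite, and form a stationary ergodic sequence. From $m_0=\max\{0,\xi_1+m_1\}$ we get
\[
\xi_1\le m_0-m_1\le|\xi_1|.
\]
The variables $\min\{m_0,R\}-\min\{m_1,R\}$ have mean zero and are dominated by $|\xi_1|$. Letting $R\to\infty$ gives $\EE(m_0-m_1)=0=\EE\xi_1$. Hence $\xi_1=m_0-m_1$ and $S_n=m_0-m_n$ a.s., so that $m_0\le m_n$ for all large $n$.

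If $\Pr\{m_0<a\}>0$, then by ergodicity $m_n<a$ infinitely often a.s., and therefore $m_0<a$ a.s. Thus $m_0$ is a.s.\ constant, and $\xi_1=0$ a.s.\qed
\end{proof}

\begin{theorem}[Main theorem]\label{thm:main}
Let $M$ be a separable Hadamard space of finite dimension, $\PP\in\cP(M)$, $\mu=b(\PP)$ and $A=\supp\PP$. Let $\ort$ be a stratum of constant pull at $\mu$, for instance $\ort=\{\mu\}$ or, if $M=\bhv$, the BHV stratum containing $\mu$. Then the following are equivalent.
\begin{enumerate}
\item $\PP$ is Wasserstein sticky on $\ort$ within $A$.
\item $\PP$ is perturbation sticky on $\ort$ within $A$.
\item $\PP$ is sample sticky on $\ort$.
\item There is $c>0$ such that, for all $\sigma\in\Sigma^\perp$ and all $z\in A$ with $Y(z)\ne0$,
\[
\nabla_\sigma F_\PP(\mu)\ \ge\ c\,\cos\angle(\sigma,Y(z)).
\]
\item Some ergodic sample from $\PP$ sticks to $\ort$.
\item Every ergodic sample from $\PP$ sticks to $\ort$.
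\end{enumerate}
If $\PP$ has a finite second moment, they are also equivalent to:
\begin{enumerate}
\item[7.] For an i.i.d.\ sample, $\limsup_{n\to\infty}\Pr\{b(\PP_n)\in\ort\}>1/2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\cK=\cK(Y|_A)$. By Theorem~\ref{thm:contr}, Lemma~\ref{lem:crit} and constancy of the pull, every $\QQ\in\cP(A)$ with $W_1(\PP,\QQ)<r$ satisfies
\begin{equation}\label{eq:K}
b(\QQ)\in\ort\iff\QQ\in\cK.
\end{equation}
In particular $\PP\in\cK$. The link $\Sigma^\perp\subset\Sigma_\mu M$ has finite dimension by Theorem~\ref{thm:dim}, so Proposition~\ref{prop:alt} applies. We show that its alternative (a) implies all seven statements, and that each of them implies (a).

``(a) $\Rightarrow$ 1'': The function $z\mapsto\ip{\Psi w}{\Psi Y(z)}$ is $|\Psi w|$-Lipschitz. Hence, for $\QQ\in\cP(A)$,
\[
h_\QQ(w)\le\int\ip{\Psi w}{\Psi Y}\diff\QQ\le|\Psi w|\,\big(W_1(\PP,\QQ)-c\big).
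\]
By (\ref{eq:K}), $b(\QQ)\in\ort$ whenever $W_1(\PP,\QQ)<\min\{c,r\}$.

``(a) $\Rightarrow$ 4'': The last display with $\QQ=\PP$ gives $\nabla_\sigma F_\PP(\mu)\ge c|\Psi\sigma|$. On the other hand, $\ip\sigma{Y(z)}\le|\Psi\sigma|\,|\Psi Y(z)|\le|\Psi\sigma|\,|Y(z)|$ for $z\in A$.

``4 $\Rightarrow$ 2'': For $\QQ\in\cP(A)$ and $\QQ_t=(1-t)\PP+t\QQ$,
\[
h_{\QQ_t}(\sigma)\le-\nabla_\sigma F_\PP(\mu)\Big(1-t-\frac tc\int|Y|\diff\QQ\Big).
\]
As $\nabla_\sigma F_\PP(\mu)\ge0$, we have $\QQ_t\in\cK$ for small $t$. Since $W_1(\PP,\QQ_t)\le tW_1(\PP,\QQ)$, we may apply (\ref{eq:K}).

``1 $\Rightarrow$ 6'' follows from (\ref{eq:lln}), because $\PP_n\in\cP(A)$ a.s. The implications ``6 $\Rightarrow$ 3 $\Rightarrow$ 5'' and ``3 $\Rightarrow$ 7'' are immediate.

For the remaining implications suppose that (a) fails, and let $f$ be given by (b). It is continuous and not identically zero on $A=\supp\PP$, so
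\begin{equation}\label{eq:f}
\PP\{f\ne0\}>0,\qquad\int f\diff\PP=0.
\end{equation}

``2 $\Rightarrow$ (a)'': By (\ref{eq:f}), there is $z\in A$ with $f(z)>0$. Then $(1-t)\PP+t\delta_z\notin\cK$ for every $t\in(0,1]$, so 2 fails by (\ref{eq:K}).

``5 $\Rightarrow$ (a)'': If an ergodic sample sticks, then (\ref{eq:lln}) and (\ref{eq:K}) show that a.s.\ $\PP_n\in\cK$, and hence $\sum_{i\le n}f(X_i)\le0$, for all large $n$. Lemma~\ref{lem:erg} now contradicts (\ref{eq:f}).

``7 $\Rightarrow$ (a)'', given a second moment: By (\ref{eq:K}),
\[
\Pr\{b(\PP_n)\in\ort\}\le\Pr\{W_1(\PP_n,\PP)\ge r\}+\Pr\Big\{\sum_{i\le n}f(X_i)\le0\Big\}.
\]
The variance of $f(X_1)$ is finite and positive. By (\ref{eq:lln}) and the central limit theorem, the right-hand side tends to $1/2$, so 7 fails.\qed
\end{proof}

The proof shows that point masses $\QQ=\delta_z$ suffice in statement 2. The constant in statement 7 is optimal: for weights $\frac12,\frac14,\frac14$ on the three splits of $\TT_3$, the probability that $b(\PP_n)=0$ tends to $1/2$.

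\begin{corollary}
In the setting of Theorem~\ref{thm:main}, let $\int e^{\lambda d(\mu,z)}\diff\PP(z)<\infty$ for some $\lambda>0$. For an i.i.d.\ sample, $\Pr\{b(\PP_n)\notin\ort\}$ either decays exponentially or has lower limit at least $1/2$.
\end{corollary}

\begin{proof}
If the second option fails, statement 1 holds with some radius $\epsilon>0$. Choose a Borel map $q:A\to A$ with finitely many values and $\EE\,d(X_1,q(X_1))<\epsilon/3$. Then
\[
W_1(\PP_n,\PP)<\frac1n\sum_{i\le n}d(X_i,q(X_i))+W_1(q_*\PP_n,q_*\PP)+\frac\epsilon3.
\]
By Chernoff's bound, each of the first two terms exceeds $\epsilon/3$ with exponentially small probability.\qed
\end{proof}

Neither of the two geometric hypotheses of Theorem~\ref{thm:main} can be dropped.

\begin{example}[Infinite dimension]
Let $M$ be the $\ell^2$-product of tripods with legs of length $2^{-j}$, $j\ge1$. This is a compact Hadamard space in which means are computed factor by factor. Let $\mu$ be the sequence of centers, $\ort=\{\mu\}$, and identify sequences of tips with $\{1,2,3\}^{\mathbb N}$. A distribution on these sequences has mean $\mu$ exactly if no coordinate takes any one value with probability above $1/2$.

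The distribution with independent uniform coordinates satisfies statement 2, for all $t\le1/4$. It is not sample sticky, because for every $n$ there is a.s.\ a coordinate in which $X_1,\dots,X_n$ agree.

Next, let $I$ be uniform on $\{1,2,3\}$, let $R_0$ be the law of $(I,I,\dots)$, and let $R_j$ be the law of this sequence with its $j$-th entry replaced by $1$. Put $\PP=\frac9{10}R_0+\frac1{10}\sum_{j\ge1}2^{-j}R_j$. Uniformly over all coordinates, the empirical frequencies have upper limit at most $\frac13+\frac1{10}$, so $\PP$ is sample sticky. But $\PP+\frac9{10}(R_j-R_0)$ is carried by $\supp\PP$, lies within $W_1$-distance $2^{1-j}$ of $\PP$, and has a different mean. So statement 1 fails.
\end{example}

\begin{example}[Nonconstant pull]
Glue a half-plane to $\RR^3$ along the $x_3$-axis. Let $z_1=(1,1,0)$ and $z_2=(-1,1,0)$, and let $z_3$ lie in the half-plane at height $1$ and distance $1$ from the axis. For weights $p_i$ on these points, the Fr\'echet function on $\RR^3$ is, up to a constant,
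\[
\tfrac12\|x\|^2-(p_1-p_2)x_1-(1-p_3)x_2-p_3x_3+p_3\sqrt{x_1^2+x_2^2}.
\]
Let $\PP$ have weights $(\frac25,\frac25,\frac15)$. For nearby weights, the mean is $\big((1-p_3/\|a\|)a,\,p_3\big)$ with $a=(p_1-p_2,1-p_3)$. It lies in the plane $\ort=\{x_2+2x_3=1\}$ exactly if $p_1=p_2$, so $\PP$ is not sample sticky on $\ort$. This plane is a stratum at $b(\PP)$ with $H=\RR$. We have $Y(z_1)=Y(z_2)=0$, and $Y(z_3)=0$ because $\int Y\diff\PP=0$. So statement 4 holds.
\end{example}

We turn to unrestricted perturbations. For $X\sim\PP$, consider the following two conditions. The first is that of \cite{types}, and they agree if $\ort$ is a point.

\medskip\noindent\textbf{Assumption 1:} There is no $\sigma\in\Sigma^\perp$ with $\ip\sigma{Y(X)}=0$ a.s.

\smallskip\noindent\textbf{Assumption 2:} There are no $\sigma\in\Sigma^\perp$ and $\beta\in\RR^k$ with $\ip\sigma{Y(X)}=\ip\beta{U(X)}$ a.s.
\medskip

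If statement 4 of Theorem~\ref{thm:main} holds and $\nabla_\sigma F_\PP(\mu)=0$, then $\ip\sigma{Y(X)}$ is nonpositive with mean zero, so it vanishes a.s. In the setting of that theorem, sample stickiness and Assumption~1 therefore force all degrees to be positive. Together with the next result, which does not require constant pull, this recovers \cite[Theorem 4]{types}. The equivalence of its first three statements adapts the arguments given there.

\begin{theorem}\label{thm:faces}
Let $\PP\in\cP(M)$, and let $\ort$ be a stratum at $\mu=b(\PP)$ with compact nonempty $\Sigma^\perp$, for instance a nonmaximal open face of a locally finite CAT(0) Euclidean polyhedral complex. Then the following are equivalent.
\begin{enumerate}
\item $\PP$ is Wasserstein sticky on $\ort$.
\item $\PP$ is perturbation sticky on $\ort$.
\item $\nabla_\sigma F_\PP(\mu)>0$ for all $\sigma\in\Sigma^\perp$.
\end{enumerate}
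If $\PP$ has a finite second moment, they are also equivalent to:
\begin{enumerate}
\item[4.] $\PP$ is sample sticky on $\ort$ and satisfies Assumption 2.
\end{enumerate}
\end{theorem}

\begin{proof}
Minimality of $\mu$ gives $\int U\diff\PP=0$ and $\nabla_\sigma F_\PP(\mu)\ge0$. Put $\Lambda(z)=1+2d(\mu,z)/r$ and $\ell=1+\int\Lambda\diff\PP$. We claim that
\begin{equation}\label{eq:lip}
d(Y_x(z),Y(z))\le\Lambda(z)\,d(x,\mu)\qquad\text{for }x\in\ort\cap B_{r/2}(\mu),\ z\in M.
\end{equation}
Let $\gamma_x,\gamma_\mu:[0,1]\to M$ be the geodesics from $x$ and $\mu$ to $z$, and let $t=1/\Lambda(z)$. Then $d(\mu,\gamma_\mu(t))<r/2$ and $d(\gamma_x(t),\gamma_\mu(t))\le d(x,\mu)$, so both points lie in $B_r(\mu)$. The $1$-Lipschitz map $\log_o$ sends their $H$-coordinates to $tY_x(z)$ and $tY(z)$. This proves (\ref{eq:lip}).

``1 $\Rightarrow$ 2'' holds because $W_1(\PP,(1-t)\PP+t\QQ)\le tW_1(\PP,\QQ)$.

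``2 $\Rightarrow$ 3'': Suppose that $\nabla_\sigma F_\PP(\mu)=0$. Choose $z=(0,y)\in B_r(\mu)$ with $\ip\sigma{\log_oy}>0$, and put $\QQ_t=(1-t)\PP+t\delta_z$. On $\ort\cap B_r(\mu)$, both $F_\PP$ and $d(\cdot,z)$ are minimal at $\mu$. So 2 and Theorem~\ref{thm:contr} force $b(\QQ_t)=\mu$ for small $t>0$. As $h_{\QQ_t}(\sigma)>0$, this contradicts Lemma~\ref{lem:crit}.

``3 $\Rightarrow$ 1'': By compactness, $\zeta=\min_\sigma\nabla_\sigma F_\PP(\mu)>0$. Let $\epsilon=W_1(\PP,\QQ)<\min\{r/2,\zeta/\ell\}$. The point $x$ of Lemma~\ref{lem:crit} satisfies $d(x,\mu)\le\epsilon$. By (\ref{eq:lip}), for all $\sigma\in\Sigma^\perp$,
\[
\int\ip\sigma{Y_x}\diff\QQ\le\int\ip\sigma{Y_x}\diff\PP+\epsilon\le-\zeta+\ell\epsilon<0.
\]
Hence $b(\QQ)\in\ort$.

``1 and 3 $\Rightarrow$ 4'': Sample stickiness follows from (\ref{eq:lln}). Assumption 2 holds because $\ip\sigma{Y(X)}$ has negative mean, while $U(X)$ is centered.

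``4 $\Rightarrow$ 3'': Suppose that $f=\ip\sigma Y$ has mean zero, and let $\bar f_n$ and $\bar U_n$ be the sample averages of $f$ and $U$. Almost surely, $b(\PP_n)=(s_n,o)\in B_{r/2}(\mu)$ and $\int\Lambda\diff\PP_n\le\ell$ for all large $n$. Strong convexity of $F_{\PP_n}$ between $\mu$ and its minimizer, together with (\ref{eq:first}), gives $|s_n|^2\le\ip{s_n}{\bar U_n}$. So Lemma~\ref{lem:crit} and (\ref{eq:lip}) yield
\begin{equation}\label{eq:wedge}
\bar f_n\le\ell|s_n|\le\ell|\bar U_n|\qquad\text{for all large $n$, a.s.}
\end{equation}
Now $\sqrt n(\bar f_n,\bar U_n)$ converges in law to a centered Gaussian vector. By Assumption~2, the kernel of its covariance is orthogonal to $(1,0)$, so $(1,0)$ belongs to its support. The open cone $\{(a,u):a>\ell|u|\}$ therefore has positive probability under the limit law. By the portmanteau theorem, this contradicts (\ref{eq:wedge}).\qed
\end{proof}

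\section{Application: The Degrees of Stickiness in BHV Spaces}

In tree space, we can say exactly which degrees decide sample stickiness. Let $\PP\in\cP(\bhv)$ have its mean $\mu$ in a BHV stratum $\ort$ with normal splits $\cN\ne\emptyset$.

\begin{definition}
A normal split $e$ is \emph{charged} if $\PP\{z:z_e>0\}>0$. Let $V$ be the set of charged splits. A normal split is \emph{free} if it is compatible with every split in $V$.
\end{definition}

\begin{theorem}\label{thm:bhv}
$\PP$ is sample sticky on $\ort$ if and only if
\begin{equation}\label{eq:charged}
\nabla_\sigma F_\PP(\mu)>0\qquad\text{for all }\sigma\in\Sigma^\perp\text{ with }E(\sigma)\subset V.
\end{equation}
In that case, a direction $\sigma\in\Sigma^\perp$ has degree $\nabla_\sigma F_\PP(\mu)=0$ exactly if all its splits are free. Consequently, $\PP$ is Wasserstein sticky if and only if it is sample sticky and there is no free split.
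\end{theorem}

\begin{proof}
Write $h=h_\PP\le0$ and $A=\supp\PP$, and note that $Y(A)\subset\TT_V$. For $w\in\TT_\cN$ we have $|w|^2=d^2(w,w_V)+|w_V|^2$. So Lemma~\ref{lem:bhv} and Theorem~\ref{thm:proj} give
\begin{equation}\label{eq:delete}
\ip wy\le\ip{w_V}y\qquad\text{for all }y\in\TT_V.
\end{equation}
Assume (\ref{eq:charged}). By compactness there is $c>0$ with $h(u)\le-c|u|$ on $\TT_V$. Then (\ref{eq:delete}) yields $\nabla_\sigma F_\PP(\mu)\ge c|\sigma_V|$ and $\ip\sigma{Y(z)}\le|\sigma_V|\,|Y(z)|$ for $z\in A$. Thus statement 4 of Theorem~\ref{thm:main} holds.

Conversely, assume that statement, in the form
\begin{equation}\label{eq:hom}
c\,\ip w{Y(z)}\le-|Y(z)|\,h(w)\qquad\text{for all }w\in\TT_\cN,\ z\in A,
\end{equation}
and let $\sigma\in\Sigma^\perp$ satisfy $h(\sigma)=0$. The continuous function $\ip\sigma Y$ is nonpositive on $A$ and has mean zero, so it vanishes on $A$.

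Fix $e\in E(\sigma)$ and put $w_s=\sigma+se$ for $|s|<\sigma_e$. By Lemma~\ref{lem:bhv}, this segment is tangent to a Euclidean factor of the tangent cone at $\sigma$. Hence, by (\ref{eq:first}), the two one-sided derivatives of $s\mapsto h(w_s)$ at $0$ agree. As this function is maximal at $0$, we get $h(w_s)=o(s)$. If $e$ were charged, there would be $z\in A$ with $z_e>0$. Then $e$ is compatible with all splits of $\sigma$ and of $Y(z)$, so it spans a product factor of $\TT_{E(\sigma)\cup E(Y(z))}$, and
\[
\ip{w_s}{Y(z)}=\ip\sigma{Y(z)}+sz_e=sz_e.
\]
For small $s>0$ this contradicts (\ref{eq:hom}). Thus $E(\sigma)\cap V=\emptyset$, which proves (\ref{eq:charged}).

For the same $\sigma$ and any $y\in Y(A)$, we now have $d^2(\sigma,y)=|\sigma|^2+|y|^2=\|\sigma-y\|^2$. So the geodesic from $\sigma$ to $y$ is the straight segment, and its midpoint is a tree containing the splits of both. Hence all splits of $\sigma$ are free. Conversely, if all splits of a direction $\sigma$ are free, then $h(\sigma)=\sum_e\sigma_e\int z_e\diff\PP(z)\ge0$, so $h(\sigma)=0$. The last assertion now follows from Theorem~\ref{thm:faces} and (\ref{eq:lln}).\qed
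\end{proof}

For sample sticky distributions, Assumption 1 thus reduces to finitely many compatibility checks. It can fail for very simple distributions.

\begin{example}
Let $\PP$ be uniform on the splits $\{1,2\},\{1,3\},\{2,3\}\in\TT_4$. By (\ref{eq:delete}), $h_\PP(w)\le-|w_V|/3$ at the star tree, so $b(\PP)=0$ and $\PP$ is sample sticky on $\{0\}$. The split $\{1,2,3\}$ is free. Hence $\PP$ satisfies none of the four equivalent conditions of \cite[Theorem 4]{types}.
\end{example}

One might try to dispense with Assumption 1 by ignoring the directions that violate it and asking for positive degrees in all others. This condition is not sufficient.

\begin{example}
In $\TT_5$, let $e_1=\{1,2\}$, $e_2=\{1,2,3\}$, $e_3=\{1,2,3,4\}$, and let $\PP$ be uniform on
\[
z_1=e_1+\tfrac1{\sqrt2}\{3,5\},\quad z_2=e_2+\tfrac12\{1,3\}+\tfrac12\{4,5\},\quad z_3=e_3+\tfrac1{\sqrt2}\{1,4\}.
\]
For $w=\sum_iw_ie_i$ with $w_i>0$, the product decompositions from the proof of Lemma~\ref{lem:bhv} give
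\begin{gather*}
\ip w{z_1}=w_1-\sqrt{(w_2^2+w_3^2)/2},\qquad\ip w{z_2}=w_2-(w_1+w_3)/2,\\
\ip w{z_3}=w_3-\sqrt{(w_1^2+w_2^2)/2}.
\end{gather*}
By the inequality between arithmetic and quadratic means, their sum $3h_\PP(w)$ is nonpositive, with equality only on the ray through $v=(e_1+e_2+e_3)/\sqrt3$. These $w$ form an open subset of $\TT_5$ and $h_\PP$ is concave. So $h_\PP\le0$ everywhere, $b(\PP)=0$, and the zero set of $h_\PP$ is convex.

We have $\ip v{z_i}=0$ for all $i$. If $\sigma\ne v$ is another direction of degree zero, the geodesic from $v$ to $\sigma$ must start along that ray, so $\angle(v,\sigma)=\pi$. Then $\angle(\sigma,z_i)\ge\pi/2$, and $h_\PP(\sigma)=0$ forces $\ip\sigma{z_i}=0$ for all $i$. Thus the degree is positive in every direction $\sigma$ for which $\ip\sigma X$ is not a.s.\ zero. Nevertheless, all splits of $v$ are charged, so by Theorem~\ref{thm:bhv}, $\PP$ is not sample sticky on $\{0\}$.
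\end{example}

\end{document}
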